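# Nonlinear Augmented Lagrangians and the Sets Where Exact Penalty Representation Fails

Claude

*Autonomous unpublished manuscript*

In this paper we determine how far the zero duality gap property is from exact penalty representation. We consider problems with finitely many inequality constraints, or a finite dimensional conic inequality, and an objective that is bounded below. No convexity, smoothness or constraint qualification is assumed. Let the nonlinear augmenting penalty function be of first order, as in the sharp Lagrangian. We prove that a set of right-hand sides is the set where exactness fails, for some problem that is feasible and has no duality gap at every right-hand side, if and only if it is a $G_\delta$ set that is null on every ascending curve. For a random right-hand side with an arbitrary law and objectives with values in $[0,1]$, we obtain a min–max formula for the worst-case probability that an $\ell_\infty$-type penalty with a given parameter is not exact. For ordinary inequalities, first-order exactness holds almost surely for all problems if and only if the law is a mixture of comonotone laws with absolutely continuous marginals. The same condition with atomless marginals characterizes the almost sure zero duality gap property.

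*Key words:* nonlinear augmented Lagrangian; zero duality gap; exact penalty representation; calmness; chain decomposition; capacity

*MSC subject classification:* Primary: 90C26, 90C46; secondary: 90C31, 26B05, 28A12

---

**1. Introduction.** Augmented Lagrangian duality for nonconvex problems has two basic goals. The first is the zero duality gap property, under which the optimal value is approached as the penalty parameter grows. The second is an exact penalty representation, under which the value and the solutions are recovered at a finite parameter. Rockafellar and Wets [21] treated both for convex augmenting functions. Wider classes of augmenting functions were studied by Huang and Yang [16], Burachik and Rubinov [4], and Nedić and Ozdaglar [19, 20].

Wang et al. [25] placed these schemes in one framework. It admits barrier functions, nonlinear dependence on the penalty parameter, and penalties that act only on the positive part $u^+$ of the perturbation. They characterized the two properties by one pair of conditions, taken with $\varepsilon>0$ for the zero duality gap and with $\varepsilon=0$ for exactness. Further criteria, including localization principles, are due to Dolgopolik [10, 11]. These criteria test one problem at one right-hand side. They do not say at which right-hand sides the passage from $\varepsilon>0$ to $\varepsilon=0$ can fail.

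Two kinds of results bear on this question. For sufficiently smooth or semialgebraic data, almost every perturbed problem is nondegenerate (Spingarn and Rockafellar [23], Drusvyatskiy et al. [12]). For inequality constraints with general data, Clarke [7] showed that calmness holds at Lebesgue almost every right-hand side, and calmness is equivalent to exact penalization by a norm (Burke [5]). With two or more constraints, however, Lebesgue measure does not describe the exceptional sets. Exactness can fail on a set of full Hausdorff dimension, but it cannot fail throughout a segment of feasible right-hand sides parallel to $(1,\dots,1)$. To our knowledge, neither the exceptional sets nor the laws that may replace Lebesgue measure in Clarke's theorem have been characterized.

We give both characterizations, for objectives that are bounded below. Theorem 2 concerns first-order augmenting penalty functions and problems that are feasible and have no duality gap at every right-hand side. It shows that their failure sets are exactly the $G_\delta$ sets that are null on every ascending curve. Theorem 3 computes, for every law of the right-hand side, the worst-case probability that an $\ell_\infty$-type penalty with a given parameter is not exact, when the objective takes values in $[0,1]$. This worst case is already approached by linear 0–1 programs.

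For ordinary inequalities, the qualitative results for random right-hand sides are as follows. A law is called comonotone if its support is totally ordered.

| Property required almost surely, for every problem | Necessary and sufficient condition on the law |
|---|---|
| Zero duality gap, for a function of any order (Definition 2) | Mixture of comonotone laws with atomless marginals |
| Exactness, for an order that depends only on the law | Same as the previous row |
| Exactness, for a first-order function | Mixture of comonotone laws with absolutely continuous marginals |
| Gap $O(1/r)$, for the smooth superlinear functions (13) | Same as the previous row |
| Gap $o(1/r)$, for the functions (13) | Absolutely continuous on $R^m$ |
| Exactness, for a twice differentiable function | No law has this property |

Several of our tools have close relatives elsewhere. For one constraint, Theorem 2 is essentially Zahorski's description [26] of the sets where a derivative is infinite. Functions that measure the length of curves inside an open set, and the way we patch them together, come from the differentiability theory of Lipschitz functions (Alberti et al. [1], Maleva and Preiss [18]). The alternative between decomposing a measure along curves and finding a set that is null on curves appears in Alberti and Marchese [2] and Bate [3]; Theorem 4 is an analogue for monotone functions. Theorem 3 is a continuous counterpart of the theorems of Dilworth [9] and Greene and Kleitman [15], and Lemma 3 adapts Fulkerson's matching argument [14].

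The main step toward Theorem 2 is to cover a noncompact set that is null on each curve by an open set that is short on all curves. For purely unrectifiable Borel sets, a qualitative statement of this kind has been announced by Máthé (see [18]), and we claim no priority for it. We prove the exact quantitative version that we need by showing that the relevant set function is a Choquet capacity.

The paper is organized as follows. In §2 we state the dual problem and classify augmenting penalty functions by their order. In §3 we develop the geometric tools. The zero duality gap property is treated in §4, exact penalty representation in §5, and smooth augmenting penalty functions in §6.

**2. Nonlinear augmented Lagrangian dual problem with a variable right-hand side.** Let $K\subset R^m$ be a closed convex pointed cone, and let $e\in\operatorname{int}K$. We write $b\le b'$ if $b'-b\in K$. The words increasing and decreasing refer to this order and are not strict. After a linear change of coordinates we may assume that $K\subseteq R^m_+$. The *standard case* is $K=R^m_+$ and $e=(1,\dots,1)$. Put
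$$p(u)=\min\{t\ge0\mid u\le te\},\qquad \|u\|=\max\{p(u),p(-u)\}.$$
In the standard case, $p(u)=\|u^+\|_\infty$. Fix a linear function $\ell$ with $\ell(u)\ge\|u\|$ on $K$. We use the notation
$$D_tw(b)=w(b+te)-w(b),\qquad \theta(t)=\min\{\max\{t,0\},1\}.$$
Since $b'\le b+\|b'-b\|e$, an increasing function $w$ with $D_tw\le Lt$ for all $t>0$ is $L$-Lipschitz.

**Definition 1.** A *monotone problem* is a family
$$(P_b)\qquad \min_{x\in X}\bar f(x,b),\qquad b\in R^m,$$
where $X$ is a nonempty set, $\bar f:X\times R^m\to R\cup\{+\infty\}$ is bounded below, and each $\bar f(x,\cdot)$ is decreasing and lower semicontinuous. Its perturbation function is $\beta(b)=\inf_x\bar f(x,b)$, and $b$ is *feasible* if $\beta(b)<+\infty$. The problem is *normalized* if the finite values of $\bar f$ lie in $[0,1]$.

The main example is
$$\min\{f(x)\mid x\in X,\ g(x)\le b\},$$
with $f$ bounded below and $g:X\to R^m$ arbitrary. We call this problem *elementary* if $X=R^m$, $g(x)=x$, and $f$ is continuous and decreasing. In that case $\beta=f$.

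Following [25], let $U(r)\subseteq R^m$, $r>0$, be open sets containing $0$. Let $V$ be a nonempty set, and let $\rho(\cdot,v,r):U(r)\to R$ satisfy $\rho(0,v,r)=0$. The nonlinear augmented Lagrangian and the dual function of $(P_b)$ are
$$l_b(x,v,r)=\inf_{u\in U(r)}\{\bar f(x,b+u)+\rho(u,v,r)\},$$
$$\psi_b(v,r)=\inf_{x\in X}l_b(x,v,r)=\inf_{u\in U(r)}\{\beta(b+u)+\rho(u,v,r)\}.$$
Clearly $\psi_b\le\beta(b)$. At a feasible $b$, the *zero duality gap property* means that $\sup_{v,r}\psi_b(v,r)=\beta(b)$. There is an *exact penalty representation* at $b$ if, for some $v$ and all large $r$,
$$\psi_b(v,r)=\beta(b)\quad\text{and}\quad \arg\min l_b(\cdot,v,r)=\arg\min\bar f(\cdot,b).$$
We then say that the problem is exact at $b$. The *failure set* consists of the feasible $b$ at which it is not exact.

**Definition 2.** A *gauge* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. The function $\rho$ has *order* $\omega$ if the following conditions hold:

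(O₁) For all $(v,r)$, $\limsup_{t\downarrow0}\rho(te,v,r)/\omega(t)<+\infty$.

(O₂) For every $M>0$ there are $v$ and $\bar r$ such that $\rho(u,v,r)\ge M\min\{\omega(p(u)),1\}$ for all $r\ge\bar r$ and $u\in U(r)$.

It is of *first order* if this holds with $\omega(t)=t$.

**Example 1.** The function $r\omega(p(u))$ has order $\omega$. In the standard case, for any norm $|\cdot|$ and $V=R^m$, the functions
$$\langle v,u\rangle+r|u|,\qquad \langle v,u\rangle+r|u^+|,\qquad \langle v,u\rangle+\log(1+r|u^+|)$$
are of first order. For $0<\gamma<1$, the function $\langle v,u\rangle+r|u^+|^\gamma$ has order $t^\gamma$. The barrier function $-(v/r)\sum_i\log(1-ru_i^+)$, with $v>0$ and $U(r)=\{u\mid u_i<1/r\ \forall i\}$, is of first order.

For feasible $b$, let
$$\kappa_\omega(b)=\sup_{t>0}\frac{\beta(b)-\beta(b+te)}{\omega(t)}.$$
We write $\kappa(b)$ when $\omega(t)=t$. For $\rho=rp(u)$, the equality $\psi_b=\beta(b)$ holds exactly when $r\ge\kappa(b)$, so $\kappa(b)$ is the least exact penalty parameter. The next proposition is a version of familiar criteria (see [5, 21, 25]).

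**Proposition 1.** *Let $\rho$ have order $\omega$, and let $b$ be feasible for a monotone problem.*

(i) *The duality gap at $b$ is zero if and only if $\beta(b+te)\to\beta(b)$ as $t\downarrow0$, that is, if and only if $\beta$ is lower semicontinuous at $b$.*

(ii) *The problem is exact at $b$ if and only if $\kappa_\omega(b)<+\infty$.*

**Proof.** We have $\beta(b+u)\ge\beta(b+p(u)e)$, which gives the second equivalence in (i). Because $\beta$ is bounded below, only small $t$ matter for the finiteness of $\kappa_\omega(b)$. Necessity in both parts follows from (O₁) and the inequality $\psi_b(v,r)\le\beta(b+te)+\rho(te,v,r)$, valid for small $t$.

Put $\bar\omega(u)=\min\{\omega(p(u)),1\}$. If $\beta(b+te)\to\beta(b)$, then $\inf_u\{\beta(b+u)+M\bar\omega(u)\}\to\beta(b)$ as $M\to\infty$. Thus (O₂) gives sufficiency in (i).

If $\kappa_\omega(b)<+\infty$, there is $M>0$ with $\beta(b+u)+M\bar\omega(u)\ge\beta(b)$ for all $u$. Take $v$ and $\bar r$ from (O₂) for the constant $2M$, and let $r\ge\bar r$. Then $\psi_b(v,r)=\beta(b)$. Since $l_b(x,v,r)\le\bar f(x,b)$, every solution of $(P_b)$ minimizes $l_b(\cdot,v,r)$.

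Conversely, let $x$ minimize $l_b(\cdot,v,r)$. Choose $u_k$ with $\bar f(x,b+u_k)+\rho(u_k,v,r)\to\beta(b)$. The left side is at least $\beta(b)+M\bar\omega(u_k)$, so $p(u_k)\to0$. It is also at least $\bar f(x,b+p(u_k)e)$. Lower semicontinuity now gives $\bar f(x,b)\le\beta(b)$. □

**Remark 1.** For $M>\inf\beta$, the function $w=(M-\min\{\beta,M\})/(M-\inf\beta)$ is increasing with values in $[0,1]$. Where $\beta(b)<M$, the difference $\beta(b)-\beta(b+te)$ is a constant multiple of $D_tw(b)$. Thus statements about null sets of right-hand sides reduce to countably many such $w$. For a normalized problem we use $w=1-\min\{\beta,1\}$.

**3. Bands, chains, and height.** An increasing function $T:R^m\to R$ with $T(b+te)=T(b)+t$ for all $t\in R$ is called *topical* (see Rubinov and Singer [22]). It is 1-Lipschitz. If $A+K\subseteq A$ and $\emptyset\ne A\ne R^m$, then
$$T_A(b)=\sup\{t\mid b-te\in A\}$$
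is topical. We have $A=\{T_A>0\}$ if $A$ is open, and $A=\{T_A\ge0\}$ if $A$ is closed.

In what follows, measures are finite, nonnegative and Borel, and $|\nu|$ denotes total mass.

**Definition 3.** A *band of thickness* $\delta>0$ is a set $\{0<T\le\delta\}$ with $T$ topical. The *concentration function* and the *width* of a measure $\nu$ on $R^m$ are
$$Q_\nu(\delta)=\sup\{\nu(B)\mid B\text{ is a band of thickness }\delta\},\qquad W(\nu)=\sup_{\delta>0}\frac{Q_\nu(\delta)}{\delta}.$$
A *chain measure* is a measure whose support is totally ordered, and a *chain law* is a chain measure of mass one. We call $\nu$ a *mixture of chain laws* if $\nu=\int\lambda\,\pi(d\lambda)$ for a measure $\pi$ on the set of chain laws, equipped with the weak topology.

The function $Q_\nu$ is nondecreasing and subadditive. Also $\nu\{0\le T<\delta\}\le Q_\nu(\delta)$, because this set is an increasing union of subsets of bands of thickness $\delta$.

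In the standard case, a chain law $\lambda$ satisfies
$$Q_\lambda(\delta)=\max_i\ \sup_{s\in R}\ \lambda\{b\mid s<b_i\le s+\delta\}.\tag{1}$$
Indeed, the sets on the right are bands. Conversely, a nonempty compact subset of $\operatorname{supp}\lambda$ has a least point $y$ and a greatest point $z$. If it lies in a band of thickness $\delta$, then $z\not\ge y+\delta e$, so $z_i-y_i<\delta$ for some $i$. This proves (1). Hence $W(\lambda)$ is the largest $L^\infty$ norm of the marginal densities, and it is $+\infty$ if some marginal has no density.

**Lemma 1.** *If $w:R^m\to[0,1]$ is increasing and lower semicontinuous, then $\int D_\delta w\,d\nu\le Q_\nu(\delta)$. Moreover, $Q_\nu(\delta)$ is the supremum of these integrals over continuous $w$. In particular, it is weakly lower semicontinuous in $\nu$.*

**Proof.** For $s\in[0,1)$, the set
$$\{b\mid w(b)\le s<w(b+\delta e)\}\tag{2}$$
is either empty or equal to the band $\{-\delta<T_A\le0\}$, where $A=\{w>s\}$. Integration in $s$ gives the inequality. Conversely, let $w=\theta((T-\delta)/\eta)$. On $\{0<T\le\delta\}$ we have $D_\delta w=\theta(T/\eta)$, which increases to $1$ as $\eta\downarrow0$. □

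For a gauge $\omega$ we shall use the condition
$$\sum_{k\ge0}2^kQ_\nu(\delta_k)<+\infty,\qquad\text{where }\delta_k=\omega^{-1}(2^{-k}).\tag{3}$$
Part (i) of the next lemma extends Riesz's rising sun inequality.

**Lemma 2.** *Let $w:R^m\to[0,1]$ be increasing.*

(i) *For $a>0$, the set $\{b\mid D_tw(b)>at\text{ for some }t>0\}$ lies in a Borel set $B$ such that $\nu(B)\le W(\nu)/a$ for every $\nu$.*

(ii) *The set $\{b\mid\sup_{t>0}D_tw(b)/\omega(t)=+\infty\}$ lies in a Borel set that is null for every $\nu$ satisfying (3).*

**Proof.** The function $w_-(b)=\sup_{t>0}w(b-te)$ is increasing and lower semicontinuous, and $D_tw\le D_{2t}w_-$.

(i) Let $J=\{b\mid\lim_{t\downarrow0}D_tw_-(b)>0\}$. By Lemma 1, $\nu(J)=0$ whenever $W(\nu)<+\infty$. Define
$$\hat w(b)=\sup_{t\ge0}\{w(b+te)-at\}.$$
This function is increasing with values in $[0,1]$. For $s>0$,
$$\hat w(b+se)=as+\sup_{t\ge s}\{w(b+te)-at\}\le\hat w(b)+as,\tag{4}$$
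so $\hat w$ is Lipschitz. Let $H$ be the Borel set of all $b$ such that $D_{1/k}\hat w(b)=a/k$ for all large integers $k$.

Suppose that $b\notin J$ and $D_tw(b)>at$ for some $t$. Then $\hat w(b)>w(b)=\lim_{s\downarrow0}w(b+se)$. Hence, for small $s$, the values $t<s$ do not contribute to the supremum defining $\hat w(b)$, and equality holds in (4). Thus $b\in H$. By Fatou's lemma and Lemma 1,
$$a\,\nu(H)\le\liminf_k\ k\int D_{1/k}\hat w\,d\nu\le W(\nu).$$
Take $B=J\cup H$.

(ii) By Lemma 1 and (3), the Borel function $\sum_k2^kD_{2\delta_k}w_-$ is $\nu$-integrable. For $t\in[\delta_{k+1},\delta_k]$ we have $D_tw/\omega(t)\le2^{k+1}D_{2\delta_k}w_-$, and for $t\ge1$ the quotient is at most $1$. So the set where the series diverges has the required properties. □

The next proof uses a theorem of Strassen [24, Theorem 11] in the following form. Let $\nu$ be a measure on a compact metric space $C$, and let $\mathcal R\subseteq C\times C$ be closed. Suppose that $c\ge0$ and $\nu(A)\le\nu(\mathcal R(A))+c$ for all closed $A$. Then some measure with both marginals equal to $\nu$ gives $\mathcal R$ mass at least $|\nu|-c$.

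**Lemma 3.** *Let $\nu$ have compact support.*

(i) *If $W(\nu)<+\infty$, then $\nu$ is a mixture of chain laws with $\int W(\lambda)\,\pi(d\lambda)\le W(\nu)$.*

(ii) *If (3) holds, then $\nu$ is a mixture of chain laws, each satisfying $Q_\lambda(\delta)=O(\omega(\delta))$ as $\delta\downarrow0$.*

**Proof.** *Step 1.* Let $C=\operatorname{supp}\nu$ and $\mathcal R=\{(b,b')\in C\times C\mid b'\ge b+\delta e\}$. For nonempty closed $A\subseteq C$, the set $A+K$ is closed and equals $\{T\ge0\}$ for a topical $T$. Then $\mathcal R(A)=C\cap\{T\ge\delta\}$, and
$$\nu(A)-\nu(\mathcal R(A))\le\nu\{0\le T<\delta\}\le Q_\nu(\delta).$$
Restrict the measure given by Strassen's theorem to $\mathcal R$ and disintegrate it. This gives a sub-Markov kernel $P_\delta$ on $C$ that moves $b$ only to points $b'\ge b+\delta e$ and satisfies
$$\nu P_\delta\le\nu,\qquad|\nu-\nu P_\delta|\le Q_\nu(\delta).$$

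*Step 2.* Let $s_j>0$ be indexed by the cyclic group $Z_n$. On $C\times Z_n$, let the kernel $P$ move $(b,j)$ to $(b',j+1)$, with $b'$ distributed according to $P_{s_j}(b,\cdot)$. Let $\tilde\nu$ be the product of $\nu$ and counting measure. Then $\alpha=\tilde\nu-\tilde\nu P$ is nonnegative and has mass at most $\sum_jQ_\nu(s_j)$. Each move raises $\ell$ by at least $\min_js_j$, so $P^k=0$ for large $k$. Therefore
$$\tilde\nu=\sum_{k\ge0}\alpha P^k.\tag{5}$$

Run the Markov chain with initial measure $\alpha$ until it is killed. To each path attach the chain measure $\lambda$ that puts mass $1/n$ at every visited point of $C$. Let $\pi_n$ be the resulting measure on the set of chain measures. By (5),
$$\nu=\int\lambda\,\pi_n(d\lambda),\qquad|\pi_n|\le\sum_jQ_\nu(s_j).$$
If every $N$ consecutive terms of the periodic sequence $(s_j)$ have sum at least $\delta$, then a band of thickness $\delta$ contains at most $N$ points of a path. In that case $Q_\lambda(\delta)\le N/n$.

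For (i), take $s_j=1/n$. Then $|\pi_n|\le W(\nu)$ and $Q_\lambda(\delta)\le\delta+1/n$.

For (ii), take $n=2^d$ and $s_j=\delta_k$, where $k\ge0$ is least such that $2^{d-k}$ divides $j$. At most $2^k$ indices receive $\delta_k$, so $|\pi_n|$ is bounded by the sum in (3). Among any $2^{d-k}$ consecutive terms, one is at least $\delta_k$. Hence $Q_\lambda(\delta_k)\le2^{-k}$ for $k\le d$.

*Step 3.* Finitely many bands of thickness $1$ cover $C$, so the masses $|\lambda|$ are uniformly bounded. Thus the $\pi_n$ are carried by one compact metrizable set of measures on $C$. A subsequence converges weakly to some $\pi'$, and $\nu=\int\lambda\,\pi'(d\lambda)$.

Being a chain measure is a closed condition, since it means that $\lambda\otimes\lambda$ vanishes on the open set of incomparable pairs. Upper bounds on $Q_\lambda(\delta)$ are closed conditions by Lemma 1. So $\pi'$-almost every $\lambda$ is a chain measure. It satisfies $W(\lambda)\le1$ in case (i), and $Q_\lambda(\delta_k)\le2^{-k}$ for all $k$ in case (ii).

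Let $\pi$ be the image of $|\lambda|\,\pi'(d\lambda)$ under $\lambda\mapsto\lambda/|\lambda|$. This proves (ii). In case (i) it gives $\int W\,d\pi\le|\pi'|\le W(\nu)$. □

We now pass from measures to sets. Recall that Borel sets are analytic and that analytic sets are measurable for every measure.

**Definition 4.** An *ascending curve* is a map $q:[0,L)\to R^m$, $0\le L<+\infty$, not necessarily continuous, such that
$$q(t')\ge q(t)+(t'-t)e\qquad\text{for all }t<t'.$$
For an analytic set $E$, let $L_q(E)$ be the Lebesgue measure of $\{t\mid q(t)\in E\}$. The *height* of $E$ is $h(E)=\sup_qL_q(E)$.

**Remark 2.** To test whether $h(E)=0$, Lipschitz ascending curves suffice. Indeed, $q$ is differentiable almost everywhere. Hence any set of times of positive measure contains a compact set of positive measure on which $q$ is Lipschitz, and we can interpolate linearly across the gaps of that set.

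We record four properties of the height.

(H₁) The height is monotone, countably subadditive, and continuous along increasing unions. For topical $T$, the set $\{0\le T\le\delta\}$ has height at most $\delta$. Hence bounded sets have finite height, and the measure $L_q$ has width at most $1$.

(H₂) The coordinates of $q$ are nondecreasing. The times spent by $q$ in a coordinate box, or in an order interval $[y,z]=\{b\mid y\le b\le z\}$, form an interval. A restriction of $q$ to an interval is again ascending, after a shift of time and an adjustment at the endpoints. Finitely many ascending curves can be concatenated to an ascending curve if all values of each precede all values of the later ones.

(H₃) For $t\ge0$, we have $h(E\cap[y-te,z+te])\le h(E\cap[y,z])+2t$. To see this, apply (H₁) to the topical functions $\max\{s\mid b\ge y+se\}$ and $\min\{s\mid b\le z+se\}$. Thus the functions $(y,z)\mapsto h(E\cap[y,z])$ are Lipschitz, with a constant independent of $E$.

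(H₄) For an open set $G$ of finite height, the function $R_G(b)=h(G\cap(b-K))$ is increasing, with $0\le R_G\le h(G)$. It satisfies $D_tR_G\le t$, as in (H₃). Equality holds at $b$ if the segment from $b$ to $b+te$ lies in $G$, because this segment can be appended to any ascending curve in $b-K$.

The following lemma is the main step toward Theorem 2.

**Lemma 4.** *Let $\Omega$ be bounded and open, let $E\subseteq\Omega$ be arbitrary, and let $\varepsilon>0$. There is an open set $G$ with $E\subseteq G\subseteq\Omega$ such that*
$$h(G\cup G')\le h(G')+\varepsilon\qquad\text{for every open }G'\supseteq E.$$

**Proof.** We construct open sets $\Omega=G_0\supseteq G_1\supseteq\cdots\supseteq E$. Given $G_j$, take a Whitney partition of it into half-open dyadic cubes $S_1,S_2,\dots$. Their closures lie in $G_j$ and form a locally finite family there.

For each $i$ there is an open set $O_i\supseteq E$ such that
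$$h(O_i\cap[y,z])\le h(G'\cap[y,z])+\varepsilon2^{-i-2}\qquad\text{for all }y,z\in\bar S_i\text{ and all open }G'\supseteq E.\tag{6}$$
To obtain it, take a sufficiently fine finite net in $\bar S_i\times\bar S_i$. At each net point $(y,z)$, choose an open superset of $E$ that nearly attains $\inf_{G'}h(G'\cap[y,z])$. Intersect these finitely many sets and use (H₃). Now put
$$G_{j+1}=G_j\setminus\bigcup_i(\bar S_i\setminus O_i).$$
This set is open by local finiteness. It contains $E$, and $G_{j+1}\cap S_i\subseteq O_i$. Choose an integer $M>2h(\Omega)/\varepsilon$ and let $G=G_M$.

Let $G'\supseteq E$ be open and let $q$ be ascending. The sets $G_j\setminus G_{j+1}$ are disjoint subsets of $\Omega$. Hence for some $j<M$,
$$L_q(G_j\setminus G_{j+1})\le\varepsilon/2.\tag{7}$$
Consider the cubes $S_i$ used for this $j$. The times at which $q$ lies in $S_i$ form an interval $I_i$. If $I_i$ has positive length, let $y^i,z^i\in\bar S_i$ be the limits of $q$ at its two ends, taken from inside. By (6) and (H₂), there is an ascending curve $q_i$ in $[y^i,z^i]$ with
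$$L_{q_i}(G')\ge h(O_i\cap[y^i,z^i])-\varepsilon2^{-i-1}\ge L_q(G_{j+1}\cap S_i)-\varepsilon2^{-i-1}.$$

For each such $i\le n$, replace the part of $q$ over $I_i$ by $q_i$. By (H₂) the new curve is ascending. It retains the parts of $q$ that lie outside $G_j$. Measuring its time in $G'$ and letting $n\to\infty$, we obtain
$$h(G')\ge L_q(G'\setminus G_j)+L_q(G_{j+1})-\varepsilon/2.$$
On the other hand, $G\subseteq G_{j+1}$, so (7) gives
$$L_q(G\cup G')\le L_q(G_{j+1})+\varepsilon/2+L_q(G'\setminus G_j).$$
Thus $L_q(G\cup G')\le h(G')+\varepsilon$ for every $q$. □

We use Choquet's theorem in the following form (Kechris [17, Theorem 30.13]). Let $h^*$ be a finite, nonnegative, monotone function on all subsets of a Polish space. Suppose that it is continuous along increasing unions, and that its value on a compact set is the infimum of its values on open supersets. Then its value on an analytic set is the supremum of its values on compact subsets.

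**Proposition 2.** *For every bounded analytic set $E\subset R^m$,*
$$h(E)=\inf\{h(G)\mid G\supseteq E,\ G\text{ open}\}.$$

**Proof.** Fix a bounded open $\Omega\supseteq E$. For an arbitrary subset $A$ of $\Omega$, let $h^*(A)$ be the infimum of $h(G)$ over open $G\supseteq A$. The only hypothesis of Choquet's theorem that needs proof is continuity along increasing unions.

Let $A_1\subseteq A_2\subseteq\cdots$, and let $G_n$ be given by Lemma 4 for $A_n$ and $\varepsilon2^{-n}$. Let $G'\supseteq A_n$ be open. For $k\le n$, the open set $G_{k+1}\cup\dots\cup G_n\cup G'$ contains $A_k$. We may therefore remove $G_1,\dots,G_n$ one at a time, and we get
$$h(G_1\cup\dots\cup G_n\cup G')\le h(G')+\varepsilon.$$
By (H₁), $h(\bigcup_nG_n)\le\sup_nh^*(A_n)+\varepsilon$. Hence $h^*(\bigcup_nA_n)=\sup_nh^*(A_n)$.

Next let $C\subset\Omega$ be compact, and let $N_n$ be its open $1/n$-neighborhood. Choose ascending curves $q_n$ with $L_{q_n}(N_n)\ge h^*(C)-1/n$. By (H₂) we may assume that they lie in a fixed box, so the lengths of their domains are bounded. By Helly's selection theorem, along a subsequence these lengths converge to some $L$, and $q_n$ converges pointwise on $[0,L)$ to an ascending curve $q$. If $q_n(t)\in N_n$ for infinitely many $n$, then $q(t)\in C$. The reverse Fatou lemma gives $L_q(C)\ge h^*(C)$.

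Choquet's theorem now yields $h^*(E)=\sup_{C\subseteq E}h^*(C)\le h(E)$. The opposite inequality is clear. □

**4. Zero duality gap property.** Let $\mu$ be a probability measure on $R^m$, the law of the right-hand side. We say that a property holds *almost surely* if the feasible $b$ at which it fails form a set of outer $\mu$-measure zero. The next theorem shows that, when all problems are considered together, the zero duality gap property already forces exactness for a suitable order.

**Theorem 1.** *Let $\rho$ have some order in the sense of Definition 2. The following statements are equivalent.*

(i) *Every monotone problem has zero duality gap almost surely.*

(ii) *$\mu\{T=0\}=0$ for every topical function $T$.*

(iii) *$\mu$ is a mixture of chain laws $\lambda$ with $Q_\lambda(\delta)\to0$ as $\delta\downarrow0$.*

(iv) *There is a gauge $\omega$, depending only on $\mu$, such that every monotone problem is almost surely exact for every augmenting penalty function of order $\omega$.*

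*In the standard case, (iii) says that $\mu$ is a mixture of comonotone laws with atomless marginals.*

**Proof.** (i)⇒(ii). Let $f=0$ on $\{T>0\}$ and $f=1$ elsewhere. The problem $\min\{f(x)\mid x\le b\}$ has $\beta=f$. By Proposition 1, it has a duality gap at every point of $\{T=0\}$.

(ii)⇒(iii) and (iv). We first show that $Q_\mu(\delta)\to0$. Otherwise there are bands $\{0<T_k\le\eta_k\}$, with $\eta_k\to0$, each of measure at least $2\varepsilon>0$. Take a ball whose complement has measure less than $\varepsilon$. Each band meets the ball, so the 1-Lipschitz functions $T_k$ are uniformly bounded on it. A subsequence converges locally uniformly to a topical $T$. Then $\mu\{|T|\le\eta\}\ge\varepsilon$ for all $\eta>0$, contrary to (ii).

Choose $\delta_0=1$ and positive numbers $\delta_{k+1}\le\delta_k/4$ with $Q_\mu(\delta_k)\le4^{-k}$. Let $\omega$ be the piecewise linear function with $\omega(0)=0$ and $\omega(\delta_k)=2^{-k}$, continued beyond $1$ with the same slope. Its slopes increase toward the origin, so it is a gauge, and $\mu$ satisfies (3). Lemma 3(ii), applied to the restrictions of $\mu$ to a countable partition of $R^m$ into bounded Borel sets, gives (iii). Lemma 2(ii), Remark 1 and Proposition 1(ii) give (iv).

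(iii)⇒(ii). The set $\{T=0\}$ lies in bands of every thickness, so it is null for each $\lambda$ in the mixture.

(iv)⇒(i). Apply (iv) to $r\omega(p(u))$. Then $\kappa_\omega<+\infty$ almost surely, and Proposition 1(i) applies.

The last assertion follows from (1). □

**5. Exact penalty representation.** We begin with the description of the failure sets.

**Theorem 2.** *Let $\rho$ be of first order, and let $E\subseteq R^m$. The following statements are equivalent.*

(i) *$E$ is the failure set of a monotone problem that is feasible and has zero duality gap at every $b\in R^m$.*

(ii) *$E$ is the failure set of an elementary problem.*

(iii) *$E$ is a $G_\delta$ set and $h(E)=0$.*

*Moreover, an analytic set is contained in such a failure set if and only if its height is zero.*

**Proof.** (ii)⇒(i) follows from Proposition 1(i).

(i)⇒(iii). By Proposition 1, $\beta$ is lower semicontinuous and $E=\{\kappa=+\infty\}$. The function $\beta_r(b)=\inf_{t\ge0}\{\beta(b+te)+rt\}$ is Lipschitz, as in (4). Therefore $\{\kappa\le r\}=\{\beta\le\beta_r\}$ is closed, and $E$ is a $G_\delta$ set.

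Let $q$ be ascending. The function $\beta\circ q$ is monotone, hence differentiable almost everywhere. At a point $t$ of differentiability,
$$\beta(q(t))-\beta(q(t)+se)\le\beta(q(t))-\beta(q(t+s))=O(s)\qquad(s\downarrow0),$$
so $q(t)\notin E$. Thus $h(E)=0$.

(iii)⇒(ii). Write $E=\bigcap_{n\ge1}G_n$ with open sets $G_1\supseteq G_2\supseteq\cdots$. For each $n$ choose Lipschitz functions $\chi_{ni}:R^m\to[0,1]$, $i\ge1$, with two properties. Their supports are compact subsets of $G_n$ and form a locally finite family in $G_n$. Every point of $G_n$ has a neighborhood on which some $\chi_{ni}$ equals $1$.

Let $L_{ni}\ge1$ be a Lipschitz constant of $\chi_{ni}$. Let $d_{ni}\in(0,1]$ be at most the distance from its support to $R^m\setminus G_n$. By Proposition 2 there are open sets
$$O_{ni}\supseteq E\cap\operatorname{supp}\chi_{ni}\qquad\text{with}\qquad h(O_{ni})\le2^{-n-i}d_{ni}/L_{ni}.$$
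Write $R_{ni}$ for the function in (H₄) associated with $O_{ni}$, and set
$$w_{ni}=\chi_{ni}R_{ni}+2^{-n-i}\ell,\qquad w=\sum_{n,i}w_{ni}.$$
The series converges locally uniformly, so $w$ is continuous. Each $w_{ni}$ is increasing, because for $b\le b'$,
$$(\chi_{ni}R_{ni})(b')-(\chi_{ni}R_{ni})(b)\ge\big(\chi_{ni}(b')-\chi_{ni}(b)\big)R_{ni}(b)\ge-2^{-n-i}\ell(b'-b).$$

Let $b\in E$. For each $n$, choose $i$ with $\chi_{ni}=1$ near $b$. Then $b\in O_{ni}$, and (H₄) gives $D_tw_{ni}(b)\ge t$ for small $t$. Since all terms of the series are increasing, $D_tw(b)/t\to+\infty$ as $t\downarrow0$.

Let $b\notin E$. Then $b\in G_n$ for only finitely many $n$. For each of these $n$, the sum $\sum_i\chi_{ni}R_{ni}$ is Lipschitz near $b$ by local finiteness. For every other $n$, the choice of $d_{ni}$ gives
$$0\le(\chi_{ni}R_{ni})(b')\le2^{-n-i}\|b'-b\|\qquad\text{for all }b'.$$
Hence $D_tw(b)=O(t)$.

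By Proposition 1(ii), the elementary problem with $f=\exp(-w)$ has failure set $E$.

Finally, let $E$ be analytic with $h(E)=0$. Apply Proposition 2 to countably many bounded pieces of $E$ and use subadditivity. This gives open supersets of $E$ of arbitrarily small height, hence a $G_\delta$ superset of height zero. The converse follows from (iii). □

**Remark 3.** In the standard case with $m\ge2$, a segment parallel to $e$ is a compact Lebesgue null set of positive height. It lies in none of the failure sets of Theorem 2. In contrast, let $N\subset R$ be a null $G_\delta$ set of Hausdorff dimension one. Then $N\times R^{m-1}$ has dimension $m$ and is such a failure set.

A positive height also has an exact meaning. Its reciprocal is the threshold for a penalty parameter that works somewhere in $E$, whatever the problem.

**Corollary 1.** *Let $E$ be bounded and analytic, and let $r>0$. If $r\,h(E)>1$, every normalized monotone problem that is feasible on $E$ has $\kappa(b)\le r$ for some $b\in E$. If $r\,h(E)<1$, some normalized elementary problem has $\kappa>r$ throughout $E$.*

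**Proof.** In the first case, take $q$ with $L_q(E)>1/r$ and apply Lemma 2(i) to $\nu=L_q$. In the second case, Proposition 2 gives $r'>r$ and an open $G\supseteq E$ with $r'h(G)\le1$. Take $f=1-r'R_G$ and use (H₄). □

We turn to random right-hand sides. For $s>0$ let
$$\Gamma_\mu(s)=\inf\{1-|\nu|+sW(\nu)\mid0\le\nu\le\mu\}.$$
The next theorem concerns a pair $(v,r)$ for which there is $a>0$ with
$$\rho(u,v,r)\ge a\,p(u)\quad\forall u\in U(r),\qquad\lim_{t\downarrow0}\rho(te,v,r)/t=a.\tag{8}$$
For $\rho=rp(u)$ this holds with $a=r$. It also holds, with $a=v\phi'(0)$, for $\rho=(v/r)\phi(rp(u))$, where $v>0$ and $\phi$ is convex with $\phi(0)=0$ and $\phi'(0)>0$. Here $\phi$ may be a barrier.

**Theorem 3.** *Let $\mu$ be any probability measure on $R^m$, with outer measure $\mu^*$, and let (8) hold. Then*
$$\sup\ \mu^*\{b\text{ feasible}\mid\psi_b(v,r)<\beta(b)\}\ =\ \Gamma_\mu(1/a)\ =\ \inf_\pi\int\min\Big\{1,\frac{W(\lambda)}a\Big\}\,\pi(d\lambda).\tag{9}$$
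*The supremum is over all normalized monotone problems, and the infimum is over all representations of $\mu$ as a mixture of chain laws. The supremum does not change if it is restricted to normalized elementary problems, or to normalized 0–1 programs with linear data.*

**Proof.** Denote the supremum by $\Phi$ and the infimum by $\Psi$. We show that $\Phi\le\Psi\le\Gamma_\mu(1/a)\le\Phi$.

By (8), the set on the left of (9) lies in $\{\kappa>a\}$. By Lemma 2(i), it lies in a Borel set $B$ with $\lambda(B)\le\min\{1,W(\lambda)/a\}$ for every chain law $\lambda$. Hence $\Phi\le\Psi$.

Let $\nu\le\mu$ have finite width, and let $\nu'$ be its restriction to a ball. Decompose $\nu'$ by Lemma 3(i), and decompose $\mu-\nu'$ into point masses. This gives $\Psi\le1-|\nu'|+W(\nu)/a$. Letting the ball grow, we get $\Psi\le\Gamma_\mu(1/a)$.

For the last inequality, fix $0<s_1<s_2<s_3<1/a$. For a positive integer $N$, put $t_i=s_i/N$. Consider
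$$\int\big(1-\zeta+N\zeta\,D_{t_1}w\big)\,d\mu.$$
Here $\zeta$ ranges over the weak\* compact convex set $\{0\le\zeta\le1\}\subset L^\infty(\mu)$, and $w$ ranges over the convex set of continuous increasing functions $R^m\to[0,1]$. The integral is affine in each variable and weak\* continuous in $\zeta$. By the minimax theorem (Fan [13]) and Lemma 1,
$$c_N:=\min_\zeta\big\{1-|\zeta\mu|+NQ_{\zeta\mu}(t_1)\big\}=\sup_w\int\min\{1,ND_{t_1}w\}\,d\mu.\tag{10}$$

We claim that
$$\liminf_{N\to\infty}c_N\ge\Gamma_\mu(s_1).\tag{11}$$
Let $\zeta_N$ attain the minimum in (10). Pass to a subsequence along which $c_N$ tends to its lower limit, $\zeta_N\to\zeta$ weak\*, and $NQ_{\zeta_N\mu}(s_1/N)\to c$. If $B$ is a band of thickness $\delta$, then by subadditivity
$$(\zeta\mu)(B)=\lim(\zeta_N\mu)(B)\le\lim\ \lceil\delta N/s_1\rceil\,Q_{\zeta_N\mu}(s_1/N)=\delta c/s_1.$$
Thus $s_1W(\zeta\mu)\le c$, which proves (11).

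Choose $w$ within $1/N$ of the supremum in (10). Let $\xi$ be uniform on $(0,1)$, and consider the $N$ sets (2) with $\delta=t_1$ and $s=(j+\xi)/N$, $0\le j<N$. A given point $b$ lies in their union with probability $\min\{1,ND_{t_1}w(b)\}$. By Fubini's theorem, some value of $\xi$ gives at most $N$ bands $\{0<T_j\le t_1\}$ whose union $B_N$ satisfies $\mu(B_N)\ge c_N-1/N$. Define
$$\tilde w=\frac1N\sum_j\theta\Big(\frac{T_j-t_1}{t_2-t_1}\Big).$$
This function is continuous and increasing, with values in $[0,1]$, and $D_{t_2}\tilde w\ge1/N$ on $B_N$.

For large $N$, we have $t_3e\in U(r)$ and $\rho(t_3e,v,r)<1/N$ by (8). The elementary problem with $f=1-\tilde w$ then satisfies
$$\psi_b(v,r)\le\beta(b+t_3e)+\rho(t_3e,v,r)<\beta(b)\tag{12}$$
for all $b\in B_N$. By (11), $\Phi\ge\Gamma_\mu(s_1)\ge as_1\Gamma_\mu(1/a)$. Let $s_1\uparrow1/a$.

To obtain 0–1 programs, let $C\subseteq B_N$ be compact. By compactness there are points $z^0,\dots,z^J$ such that every $b\in C$ satisfies $z^0\le b$ and $b+t_2e\le z^j\le b+t_3e$ for some $j$. Consider
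$$\min\Big\{\sum_j(1-\tilde w(z^j))x_j\ \Big|\ x\in\{0,1\}^{J+1},\ \sum_jx_j=1,\ \sum_jx_jz^j\le b\Big\}.$$
Every $b\in C$ is feasible, with $\beta(b)\ge1-\tilde w(b)$ and $\beta(b+t_3e)\le1-\tilde w(b+t_2e)$. So (12) holds on $C$, and $\mu(C)$ can be taken arbitrarily close to $\mu(B_N)$. □

**Corollary 2.** (i) *Let $\mu$ be Gaussian with covariance $\Sigma$. Let $\tau^2$ be the minimum of $\langle y,\Sigma y\rangle$ over all $y$ that are nonnegative on $K$ and satisfy $\langle y,e\rangle=1$. If $Z$ is standard normal, then*
$$\Gamma_\mu(s)=\operatorname{Prob}\{2\tau|Z|\le s\}.$$

(ii) *In the standard case, let $\mu$ be uniform on $[0,1]^m$. Then $\Gamma_\mu(s)=1-(1-s)^m$ for $0<s\le1$.*

**Proof.** By its definition, $\Gamma_\mu(s)$ is at least the measure of any band of thickness $s$. The lower bounds follow by using the topical functions $\langle y,\cdot\rangle$ and $\max_ib_i$, suitably shifted, where $y$ attains the minimum in (i).

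For the upper bounds, Theorem 3 and Lemma 2(i) reduce the task to estimating $\mu(B)$ for Borel sets $B$ with $h(B)\le s$.

In (i) we may assume that the mean is zero and $\tau>0$. Put $d=\Sigma y/\tau^2$. Optimality of $y$ gives $\langle y',d\rangle\ge1$ for all admissible $y'$, so $d\ge e$. Write $b=b'+\langle y,b\rangle d$. Then $b'$ is independent of $\langle y,b\rangle$, which has variance $\tau^2$. Each line $t\mapsto b'+td$ spends time at most $s$ in $B$. Among such sets of times, the centered interval has the largest Gaussian measure.

In (ii), each line parallel to $e$ spends time at most $s$ in $B$. So $\mu(B)$ is at most the volume of $\{b\in[0,1]^m\mid b+se\notin[0,1]^m\}$, which is $1-(1-s)^m$. □

**Lemma 5.** *Let $\omega$ be a gauge, and suppose that $\kappa_\omega<+\infty$ almost surely for every elementary problem. Then $\mu$ is a countable sum of compactly supported measures $\nu_j$ with $Q_{\nu_j}\le M_j\omega$ for some constants $M_j$.*

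**Proof.** Let $\varepsilon>0$. We claim that there is $\eta>0$ with the following property: if countably many bands have thicknesses $\delta_j$ with $\sum_j\omega(\delta_j)\le\eta$, then their union has measure at most $\varepsilon$.

If not, for every $n\ge1$ there are bands $\{0<T_{nj}\le\delta_{nj}\}$ with $\sum_j\omega(\delta_{nj})\le4^{-n}$ whose union $B_n$ has measure greater than $\varepsilon$. The function
$$w=\sum_{n,j}2^n\omega(\delta_{nj})\,\theta\Big(\frac{T_{nj}-\delta_{nj}}{\delta_{nj}}\Big)$$
is bounded, continuous and increasing. On the band with indices $n,j$ we have $D_{2\delta_{nj}}w\ge2^n\omega(\delta_{nj})\ge2^{n-1}\omega(2\delta_{nj})$. So the elementary problem with $f=-w$ has $\kappa_\omega=+\infty$ on $\limsup_nB_n$, a set of measure at least $\varepsilon$. This contradiction proves the claim.

Now remove bands one after another. Call a band of thickness $\delta$ heavy if its part not yet removed has measure greater than $\omega(\delta)/\eta$. As long as heavy bands exist, remove one whose remaining measure is at least half the supremum over all heavy bands. The removed bands satisfy $\sum_j\omega(\delta_j)\le\eta$, so their union $B$ has measure at most $\varepsilon$.

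If the process does not stop, the suprema tend to zero, since the removed parts are disjoint. A band that is still heavy after the removal of all of $B$ would keep them bounded away from zero. Hence the restriction of $\mu$ to $R^m\setminus B$ has concentration function at most $\omega/\eta$.

Apply this with $\varepsilon=1/n$, and split the union of the resulting sets into disjoint bounded Borel pieces, each contained in one of them. □

**Theorem 4.** *Let $\rho$ be of first order. The following statements are equivalent.*

(i) *Every monotone problem is almost surely exact.*

(ii) *Every elementary problem is almost surely exact.*

(iii) *$\mu$ is a mixture of chain laws of finite width.*

(iv) *$\Gamma_\mu(s)\to0$ as $s\downarrow0$.*

*In the standard case, they hold if and only if $\mu$ is a mixture of comonotone laws with absolutely continuous marginals.*

**Proof.** (i)⇒(ii) is trivial. (ii)⇒(iii) follows from Lemma 5 with $\omega(t)=t$ and Lemma 3(i). (iii)⇒(iv) follows from (9) by dominated convergence. For (iv)⇒(i), the set $B$ of Lemma 2(i) satisfies $\mu(B)\le\Gamma_\mu(1/a)$. Let $a\to\infty$, and use Remark 1 and Proposition 1(ii).

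In the standard case, (iii) gives absolutely continuous marginals by (1). Conversely, let $\lambda$ be a comonotone law with marginal densities $g_i$. By the argument for (1), its restriction to $\{b\mid g_i(b_i)\le M\ \forall i\}$ has finite width, and these restrictions increase to $\lambda$. By Lemma 2(i) and Remark 1, any failure set lies in a Borel set that is null for all measures of finite width. That set is then null for $\lambda$, and for every mixture of such laws. □

By (9), statement (iv) means that, for the penalty $rp(u)$ and any prescribed risk, one parameter serves all normalized problems. So almost sure exactness for each problem separately implies a uniform bound.

For lower-order penalties we obtain the critical exponent.

**Corollary 3.** *For $0<\gamma\le1$ consider the following statements.*

(E$_\gamma$) *Every monotone problem is almost surely exact for augmenting penalty functions of order $t^\gamma$.*

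(C$_\gamma$) *$\mu$ is a mixture of chain laws, each satisfying $Q_\lambda(\delta)=O(\delta^\gamma)$.*

*If $0<\gamma'<\gamma$, then* (E$_\gamma$) *implies* (C$_{\gamma'}$)*, and* (C$_\gamma$) *implies* (E$_{\gamma'}$)*. Thus the two statements have the same critical exponent.*

**Proof.** A measure with $Q_\nu(\delta)=O(\delta^\gamma)$ satisfies (3) for $\omega(t)=t^{\gamma'}$. The first implication now follows from Lemmas 5 and 3(ii). The second follows from Lemma 2(ii), Remark 1 and Proposition 1(ii). □

**6. Smooth augmenting penalty functions.** Many of the examples in [25] are smooth at the origin and have no order in the sense of Definition 2. For smooth functions, the law of the right-hand side governs the rate at which the gap closes. Consider
$$\rho(u,v,r)=\langle v,u\rangle+\frac1r\sigma(ru),\qquad v\in R^m,\quad U(r)=\{u\mid ru\in C\}.\tag{13}$$
Here $C$ is an open convex set containing $0$, and $\sigma:C\to R$ is convex and differentiable at $0$, with $\sigma(0)=0$. We assume that $\sigma(z)/\|z\|\to+\infty$ as $\|z\|\to\infty$ in $C$. This condition is vacuous when $C$ is bounded. The quadratic augmented Lagrangian is a special case.

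**Theorem 5.** (i) *Let $\rho$ be given by (13). Every monotone problem almost surely admits a $v$, depending on $b$, with $\beta(b)-\psi_b(v,r)=O(1/r)$ as $r\to\infty$, if and only if $\mu$ is a mixture of chain laws of finite width.*

(ii) *The same statement with $o(1/r)$ in place of $O(1/r)$ holds if and only if $\mu$ is absolutely continuous.*

(iii) *Let $\rho$ be any function as in §2 such that $t\mapsto\rho(te,v,r)$ is twice differentiable at $0$ for all $(v,r)$. Then for every $\mu$ there is an elementary problem that is almost surely not exact.*

**Proof.** For (13) and feasible $b$,
$$r\big(\beta(b)-\psi_b(v,r)\big)=\sup_{z\in C}\big\{r(\beta(b)-\beta(b+z/r))-\langle v,z\rangle-\sigma(z)\big\}.\tag{14}$$

(i) If $\kappa(b)<+\infty$, the expression in braces is at most $\kappa(b)\|z\|-\langle v,z\rangle-\sigma(z)$. This is bounded above on $C$ and negative for large $\|z\|$. Conversely, if (14) is bounded for large $r$, the choice $z=\eta e\in C$ with $\eta>0$ shows that $\kappa(b)<+\infty$. Now apply Theorem 4.

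(ii) We first show that (14) tends to zero for some $v$ if and only if there is $y$ with
$$\beta(b+u)\ge\beta(b)-\langle y,u\rangle-o(\|u\|).\tag{15}$$
Put $\sigma_0(z)=\sigma(z)-\langle\nabla\sigma(0),z\rangle\ge0$. If (15) holds, then $\kappa(b)<+\infty$. Take $v=y-\nabla\sigma(0)$. By the proof of (i), the supremum in (14) may be restricted to a bounded set independent of $r$, and there it tends to zero by (15).

Conversely, suppose that (14) tends to zero, and put $y=v+\nabla\sigma(0)$. For a small fixed $\eta>0$, take $r=\eta/\|u\|$ and $z=ru$. This gives
$$\liminf_{u\to0}\frac{\beta(b+u)-\beta(b)+\langle y,u\rangle}{\|u\|}\ge-\max_{\|z\|=\eta}\frac{\sigma_0(z)}{\eta}.$$
The right side tends to zero with $\eta$, so (15) holds.

A real function on $R^m$ that is monotone in each coordinate is differentiable Lebesgue almost everywhere (Chabrillac and Crouzeix [6]). Apply this to $\min\{\beta,M\}$, $M=1,2,\dots$, in a basis contained in $K$. It follows that (15) holds almost surely when $\mu$ is absolutely continuous.

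Conversely, suppose that (15) holds almost surely for every problem. If $F$ is 1-Lipschitz, the functions $\exp(F-\ell)$ and $\exp(-F-\ell)$ define elementary problems. Hence both $F$ and $-F$ satisfy an inequality of the form (15) at $\mu$-almost every point, and $F$ is differentiable there. By De Philippis and Rindler [8, Theorem 1.14], a measure with respect to which every real Lipschitz function is differentiable almost everywhere is absolutely continuous.

(iii) The Weierstrass-type function $F(t)=\sum_{n\ge1}128^{-n}\cos(64^nt)$ is 1-Lipschitz. Take $d_n=\pi64^{-n}$. The terms with index greater than $n$ have period dividing $d_n$, and the terms with index $k<n$ have second derivative at most $32^k$. Therefore
$$\frac{F(t+d_n)+F(t-d_n)-2F(t)}{d_n^2}\le32^n\Big(\frac1{31}-\frac4{\pi^2}\cos(64^nt)\Big).$$
By Borel's normal number theorem, for Lebesgue almost every $t$ we have $\cos(64^nt)\ge1/2$ infinitely often. At such $t$ the second difference quotients are unbounded below. By Fubini's theorem, there is $t_0$ such that $t=\ell(b)+t_0$ has this property for $\mu$-almost every $b$.

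Consider the elementary problem with $f(b)=\exp(F(\ell(b)+t_0)-\ell(b))$. Exactness at $b$ would give $\beta(b+te)\ge\beta(b)-c_1t-c_2t^2$ for small $|t|$. The second difference quotients of $\log\beta$ along $e$ would then be bounded below for small steps. This is impossible for $\mu$-almost every $b$. □

**7. Conclusions.** For inequality constrained problems with objectives bounded below, the relation between the zero duality gap property and exact penalty representation is governed by the order structure of the right-hand sides. For first-order augmenting penalty functions, we characterized the failure sets of everywhere feasible problems without duality gap, and the laws under which all problems are almost surely exact. Under condition (8), we computed the worst-case probability of inexactness for normalized problems.

Two limitations should be noted. The arguments need monotonicity in the right-hand side, so equality constraints may be kept in $X$ but are not dualized. For orders $t^\gamma$ with $\gamma<1$, Corollary 3 locates the critical exponent but does not decide what happens at that exponent.
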